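# Convergence of Regularized Online Algorithms by a Midpoint Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Ying's convergence theorem for the regularized online algorithm in a reproducing kernel Hilbert space. The proof applies one elementary inequality twice: at the origin to bound the iterates, and at the regularization function to obtain convergence. It covers all the losses and step sizes of the original theorem. It also yields Ying's two convergence rates in a sharper form.

**Keywords and Phrases:** Online learning, stochastic gradient descent, reproducing kernel Hilbert space, convex loss, firmly nonexpansive map

**AMS Subject Classification Numbers:** 68T05, 62L20.

## 1 Introduction

This paper concerns the convergence of stochastic gradient descent for kernel learning with a convex loss. We first recall the setting of Ying [11]. Let $X$ be a compact metric space, $Y\subseteq\mathbb R$ a bounded set, and $\rho$ a probability measure on $Z:=X\times Y$. A measurable loss $V:Y\times\mathbb R\to\mathbb R_+$ determines the *generalization error*
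$$\mathcal E(f):=\int_Z V(y,f(x))\,d\rho,$$
and $f_\rho^V$ denotes a minimizer of $\mathcal E$ over the measurable functions.

Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$. Put $K_x:=K(x,\cdot)$ and $\kappa:=\sup_{x\in X}\sqrt{K(x,x)}$. For $f\in\mathcal H_K$ and $x\in X$ we have
$$f(x)=\langle f,K_x\rangle_K,\qquad |f(x)|\le\kappa\|f\|_K. \tag{1.1}$$
Fix $\lambda>0$. The *regularization function* $f_\lambda^V$ is the minimizer over $\mathcal H_K$ of
$$\mathcal Q(f):=\mathcal E(f)+\frac\lambda2\|f\|_K^2 .$$

Write $V_2'$ for the derivative of $V$ in its second variable, and for $z=(x,y)$ set
$$\partial\Theta(f,z):=V_2'(y,f(x))K_x+\lambda f.$$
Given independent samples $z_1,z_2,\dots$ from $\rho$ and step sizes $\eta_t>0$, the online algorithm is
$$f_1=0,\qquad f_{t+1}=f_t-\eta_t\,\partial\Theta(f_t,z_t). \tag{1.2}$$

The results of [11] concern $\mathbb E\|f_t-f_\lambda^V\|_K$. We estimate the quantity
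$$e_t:=\Big(\mathbb E\|f_t-f_\lambda^V\|_K^2\Big)^{1/2}\ \ge\ \mathbb E\|f_t-f_\lambda^V\|_K . \tag{1.3}$$
No result of [11], or of the other works cited below, is used in the proofs.

## 2 Admissible losses and main results

We work with the class of losses introduced in [11].

**Definition 1.** *The loss $V$ is admissible if it is convex and differentiable in its second variable, $|V|_0:=\sup_{y\in Y}V(y,0)<\infty$, and for each $R>0$ the functions $V_2'(y,\cdot)$, $y\in Y$, have a common Lipschitz constant $c_R$ on $[-R,R]$.*

For such a loss, $0\le V(y,\pm1)\le |V|_0\pm V_2'(y,0)+c_1/2$. Hence $|V'|_0:=\sup_{y\in Y}|V_2'(y,0)|$ is finite, and $V_2'$ is bounded on each set $Y\times[-R,R]$.

The constants are also those of [11]:
$$\mathcal D(\lambda):=\mathcal E(f_\lambda^V)-\mathcal E(f_\rho^V)+\frac\lambda2\|f_\lambda^V\|_K^2,\qquad \sigma^2:=\int_Z\|\partial\Theta(f_\lambda^V,z)\|_K^2\,d\rho,$$
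$$M(\lambda):=\sup\big\{V_+''(y,s):y\in Y,\ |s|\le\kappa r\big\},\qquad \mu_0(\lambda):=\kappa^2M(\lambda)+\lambda.$$
Here $V_+''(y,\cdot)$ is the right derivative of $V_2'(y,\cdot)$, wherever it exists, and
$$r:=\max\Big\{\sqrt{2\mathcal D(\lambda)/\lambda},\ \kappa|V'|_0/\lambda\Big\}.$$
The function $V_2'(y,\cdot)$ is nondecreasing and locally Lipschitz, so it is an indefinite integral of $V_+''(y,\cdot)\ge0$. Its difference quotients on $[-\kappa r,\kappa r]$ therefore lie in $[0,M(\lambda)]$.

We need two immediate properties of the minimizer, which also appear in [11].

**Lemma 1.** *If $V$ is admissible, then $\|f_\lambda^V\|_K\le\sqrt{2\mathcal D(\lambda)/\lambda}\le r$ and*
$$\int_Z\langle h,\partial\Theta(f_\lambda^V,z)\rangle_K\,d\rho=0\qquad\text{for all }h\in\mathcal H_K. \tag{2.1}$$

*Proof.* The norm bound restates $\mathcal E(f_\lambda^V)\ge\mathcal E(f_\rho^V)$. By bounded convergence, the integral is the derivative of $s\mapsto\mathcal Q(f_\lambda^V+sh)$ at its minimum $s=0$. □

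Our main purpose is to prove the following theorem.

**Theorem 1.** *Let $V$ be admissible, $\lambda>0$ and $0<\eta_t\le1/\mu_0(\lambda)$ for all $t$. Then*
$$e_{t+1}^2\le(1-\eta_t\lambda)^2e_t^2+2\sigma^2\eta_t^2 . \tag{2.2}$$
*If moreover $\sum_t\eta_t=\infty$ and $\eta_t\to0$, then $e_t\to0$, and hence*
$$\lim_{T\to\infty}\mathbb E\|f_{T+1}-f_\lambda^V\|_K=0 .$$

This contains Theorem 1 of [11], which assumes $\sum_t\eta_t^2<\infty$ in place of $\eta_t\to0$. For polynomially decaying step sizes we obtain explicit rates.

**Theorem 2.** *Let $V$ be admissible, $\lambda>0$, $\mu\ge\mu_0(\lambda)$ and $\eta_t=1/(\mu t^\theta)$ with $1/2<\theta<1$. Put $D_{\theta,\lambda}:=\frac{\lambda(1-2^{\theta-1})}{(1-\theta)\mu}$. Then for all $T\ge1$,*
$$e_{T+1}\le\frac{2\sigma}{\sqrt{\lambda\mu}}\,T^{-\theta/2}+\bigg[\frac{2\sigma}{\mu\sqrt{2\theta-1}}+\sqrt{\frac{2\mathcal D(\lambda)}\lambda}\bigg]\exp\big(-D_{\theta,\lambda}T^{1-\theta}\big).$$

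**Theorem 3.** *Let $V$, $\lambda$ and $\mu$ be as in Theorem 2, and let $\eta_t=1/(\mu t)$. Put $\nu:=\lambda/\mu\in(0,1]$. Then for all $T\ge1$,*
$$e_{T+1}\le\bigg[\frac\sigma\mu\Big(8\int_1^{T+1}s^{2\nu-2}ds\Big)^{1/2}+\sqrt{\frac{2\mathcal D(\lambda)}\lambda}\bigg](T+1)^{-\nu}.$$

Section 3 contains the proof of Theorem 1, and Section 4 derives the two rates. We check here that these rates imply Theorems 2 and 3 of [11], including their constants.

**Corollary 1.** *Let $T\ge4$. In the setting of Theorem 2, $\mathbb E\|f_{T+1}-f_\lambda^V\|_K$ is at most*
$$\frac{8\sigma}\lambda\Big(\frac2{2\theta-1}\Big)^{1/2}T^{1/2-\theta}+\bigg[\frac{(6C_\theta(T)+\sqrt2)\,\sigma}{\mu\sqrt{2\theta-1}}+\sqrt{\frac{2\mathcal D(\lambda)}\lambda}\bigg]\exp\big(-D_{\theta,\lambda}T^{1-\theta}\big),$$
*where $C_\theta(T)$ equals $\frac2{4\theta-3}$, $\ln\frac T2$ or $\frac{2}{3-4\theta}T^{3/2-2\theta}$ according as $\theta>\frac34$, $\theta=\frac34$ or $\theta<\frac34$. In the setting of Theorem 3, it is at most*
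$$2\bigg[\frac{2\sigma}\mu\big(1+C'(T)\big)+\sqrt{\frac{2\mathcal D(\lambda)}\lambda}\bigg]T^{-\nu}+\frac{2\sigma}{\mu\sqrt T},\qquad C'(T):=\int_1^{T+1}s^{\nu-3/2}ds .$$

*Proof.* The first bound dominates that of Theorem 2 term by term, because $\mu\ge\lambda$, $\theta/2\ge\theta-1/2$ and $C_\theta(T)\ge\ln2$. For the second, if $1\le s\le T+1$ then
$$s^{\nu-1/2}=1+\big(\nu-\tfrac12\big)\int_1^sw^{\nu-3/2}dw\le1+C'(T).$$
Multiplying by $s^{\nu-3/2}$ and integrating gives $\int_1^{T+1}s^{2\nu-2}ds\le(1+C'(T))^2$. Now apply Theorem 3. □

This $C'(T)$ is the constant obtained in the proof of Theorem 3 in [11]. The statement there has the denominator $\mu-\lambda$ where the proof has $\mu-2\lambda$. That is a misprint, since it would make the bound negative for $1/2<\nu<1$, $\sigma>0$ and large $T$.

We close this section with a comparison to earlier proofs. In [11], Ying first bounds the iterates by a contraction estimate. He then expands the error in products of random operators, as Smale and Yao [10] did for the least square loss. The proof is completed by summation by parts against a convergent series of noise terms.

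The shortest earlier approach known to us is the one-step analysis, used for kernel classification by Ying and Zhou [12] and standard in stochastic optimization [9]. For admissible losses it requires two separate arguments before the resulting scalar recursion is solved.

1. A contraction estimate keeps the iterates in a ball. Some such estimate is needed because $V_2'$ is only locally Lipschitz.
2. The square $\|f_{t+1}-f_\lambda^V\|_K^2$ is expanded. Its linear term is estimated by strong convexity of $\mathcal Q$. Its quadratic term $\mathbb E\|\partial\Theta(f_t,z_t)\|_K^2$ is bounded either by a uniform constant [9, 12], or in terms of $\sigma^2$ by a further smoothness or co-coercivity argument [1, 6, 7, 8].

Our observation is that the first computation, done with the loss term doubled, already contains the second. The proof therefore needs no strong convexity inequality for $\mathcal Q$ and no estimate of the mean or second moment of $\partial\Theta(f_t,z_t)$.

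The shorter argument also keeps the constants needed for Corollary 1. A uniform gradient bound loses the dependence on $\sigma$. For $L$-smooth losses, the recursion of [8] gives no contraction at $\eta=1/L$, an endpoint that Theorem 1 permits. The recursion of [6] requires $\eta\le1/(2L)$ and has the factor $1-\eta\lambda$, which would halve the exponent $\nu$ in Theorem 3.

Our contribution is the proof, not the form of the conclusions. The conditions $\eta_t\to0$ and $\sum_t\eta_t=\infty$ appear in [12, 7], and the order $T^{-\theta/2}$ is familiar from [1]. For globally smooth losses and constant step sizes, Cortild, Ketels, Peypouquet and Garrigos [5] obtained the factor $(1-\eta\lambda)^2$ with the noise measured at the minimizer. Their Lyapunov analysis rests on a system of inequalities for its parameters and also covers larger steps.

The invariant ball comes from [11, 12]. The doubling is the classical description of a firmly nonexpansive map as the average of the identity and a nonexpansive map [2, Chapter 4]. Stochastic gradient descent is treated as an averaged iteration in [3, 4], where the noise at the current iterate is controlled by an assumption or by a separate lemma.

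## 3 The general convergence theorem

Theorem 1 follows from one deterministic inequality.

**Lemma 2 (midpoint inequality).** *Let $V$ be admissible, $0<\eta\le1/\mu_0(\lambda)$, $z=(x,y)\in Z$ and $\|f\|_K,\|g\|_K\le r$. Put $u:=(1-\eta\lambda)(f-g)$. Then*
$$\|f-\eta\,\partial\Theta(f,z)-g\|_K\le\tfrac12\|u\|_K+\tfrac12\|u-2\eta\,\partial\Theta(g,z)\|_K. \tag{3.1}$$

*Proof.* Let $d:=f(x)-g(x)$. By (1.1), both $f(x)$ and $g(x)$ lie in $[-\kappa r,\kappa r]$, so $V_2'(y,f(x))-V_2'(y,g(x))=md$ with $0\le m\le M(\lambda)$. Put $v:=\eta mdK_x$. The step size condition gives $\eta mK(x,x)\le1-\eta\lambda$, and hence
$$\|u-2v\|_K^2=\|u\|_K^2-4\eta md^2\big[1-\eta\lambda-\eta mK(x,x)\big]\le\|u\|_K^2 .$$
The vector on the left of (3.1) equals $u-v-\eta\,\partial\Theta(g,z)$, which is the midpoint of $u-2v$ and $u-2\eta\,\partial\Theta(g,z)$. The triangle inequality gives (3.1). □

**Proof of Theorem 1.** Note that $0<\eta_t\lambda\le1$. We apply Lemma 2 with $f=f_t$, $z=z_t$, $\eta=\eta_t$ and two choices of $g$.

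*Take $g=0$.* Since $\|\partial\Theta(0,z_t)\|_K\le\kappa|V'|_0\le\lambda r$, the bound $\|f_t\|_K\le r$ implies
$$\|f_{t+1}\|_K\le(1-\eta_t\lambda)r+\eta_t\lambda r=r.$$
As $f_1=0$, all the iterates have norm at most $r$.

*Take $g=f_\lambda^V$*, as Lemma 1 allows, and write $\xi:=\partial\Theta(f_\lambda^V,z_t)$. Squaring (3.1) and using $(\frac{a+b}2)^2\le\frac{a^2+b^2}2$, we get
$$\|f_{t+1}-f_\lambda^V\|_K^2\le\|u\|_K^2-2\eta_t\langle u,\xi\rangle_K+2\eta_t^2\|\xi\|_K^2 .$$
The vector $u=(1-\eta_t\lambda)(f_t-f_\lambda^V)$ is bounded and independent of $z_t$, so the middle term has mean zero by (2.1). Taking expectations proves (2.2).

The recursion is solved in the usual way, by subtracting a constant. Let $\varepsilon_k:=\frac{2\sigma^2}\lambda\sup_{t\ge k}\eta_t$. For $t\ge k$ we have $2\sigma^2\eta_t^2\le\eta_t\lambda\varepsilon_k\le[1-(1-\eta_t\lambda)^2]\varepsilon_k$, so (2.2) gives
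$$e_{t+1}^2-\varepsilon_k\le(1-\eta_t\lambda)^2(e_t^2-\varepsilon_k).$$
Iterating and using $1-s\le\exp(-s)$, we obtain
$$e_{T+1}^2\le\varepsilon_k+e_k^2\exp\Big(-2\lambda\sum_{t=k}^T\eta_t\Big),\qquad 1\le k\le T. \tag{3.2}$$
If $\sum_t\eta_t=\infty$ and $\eta_t\to0$, letting $T\to\infty$ and then $k\to\infty$ shows that $e_t\to0$. □

## 4 Rates of convergence

Both rates follow from the estimates of Section 3, together with the bound $e_1^2=\|f_\lambda^V\|_K^2\le2\mathcal D(\lambda)/\lambda$ of Lemma 1.

**Proof of Theorem 2.** Use (3.2) with $k=\lceil T/2\rceil$, so that $T/2\le k\le(T+1)/2$. Then
$$\varepsilon_k=\frac{2\sigma^2}{\lambda\mu k^\theta}\le\frac{4\sigma^2}{\lambda\mu T^\theta},\qquad 
\lambda\sum_{t=k}^T\eta_t\ge\frac\lambda\mu\int_{(T+1)/2}^{T+1}s^{-\theta}ds\ge D_{\theta,\lambda}T^{1-\theta}.$$
By (2.2), $e_{t+1}^2\le e_t^2+2\sigma^2\eta_t^2$. Since $\sum_{t\ge1}t^{-2\theta}\le1+\frac1{2\theta-1}\le\frac2{2\theta-1}$, it follows that
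$$e_k^2\le\frac{2\mathcal D(\lambda)}\lambda+\frac{4\sigma^2}{\mu^2(2\theta-1)} .$$
Insert these three estimates into (3.2) and use $\sqrt{a+b}\le\sqrt a+\sqrt b$. □

**Proof of Theorem 3.** Here
$$0\le1-\eta_t\lambda\le\exp(-\nu/t)\le\Big(\frac t{t+1}\Big)^\nu,\qquad \eta_t\le\frac2{\mu(t+1)}.$$
Multiplying (2.2) by $(t+1)^{2\nu}$ therefore gives
$$(t+1)^{2\nu}e_{t+1}^2\le t^{2\nu}e_t^2+\frac{8\sigma^2}{\mu^2}(t+1)^{2\nu-2}.$$
Sum over $1\le t\le T$. Since $s^{2\nu-2}$ is nonincreasing,
$$(T+1)^{2\nu}e_{T+1}^2\le\frac{2\mathcal D(\lambda)}\lambda+\frac{8\sigma^2}{\mu^2}\int_1^{T+1}s^{2\nu-2}ds .$$
The result follows on taking square roots. □

## References

[1] F. Bach and E. Moulines, Non-asymptotic analysis of stochastic approximation algorithms for machine learning, Advances in Neural Information Processing Systems **24** (2011).

[2] H. H. Bauschke and P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.

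[3] M. Bravo and R. Cominetti, Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds, arXiv:2208.04193.

[4] D. Cortild, C. Cartis and J. Peypouquet, Stochastic Krasnoselskii-Mann iterations: convergence without uniformly bounded variance, arXiv:2604.22581.

[5] D. Cortild, L. Ketels, J. Peypouquet and G. Garrigos, Bias-optimal bounds for stochastic gradient descent, arXiv:2505.17965.

[6] R. M. Gower, N. Loizou, X. Qian, A. Sailanbayev, E. Shulgin and P. Richtárik, SGD: general analysis and improved rates, arXiv:1901.09401.

[7] Y. Lei and D. X. Zhou, Convergence of online mirror descent, Appl. Comput. Harmon. Anal. (2020), arXiv:1802.06357.

[8] D. Needell, N. Srebro and R. Ward, Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm, arXiv:1310.5715.

[9] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, Robust stochastic approximation approach to stochastic programming, SIAM J. Optim. **19** (2009), 1574–1609.

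[10] S. Smale and Y. Yao, Online learning algorithms, Found. Comput. Math. **6** (2006), 145–170.

[11] Y. Ying, Convergence analysis of online algorithms, Adv. Comput. Math. **27** (2007), 273–291.

[12] Y. Ying and D. X. Zhou, Online regularized classification algorithms, IEEE Trans. Inform. Theory **52** (2006), 4775–4788.
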